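# Nearly Optimal Segmentation of Arbitrary Data by Lossy Coding Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma, Derksen, Hong, and Wright proposed to segment multivariate data by minimizing a lossy coding length. We give an approximation scheme for this criterion that assumes no model for the data. For any $m$ vectors in the unit ball of $\mathbb R^n$ and any distortion $\varepsilon$, we compute a segmentation whose coding rate is at most $1+\delta$ times that of the best segmentation into $k$ groups, plus $\ln(1/\delta)+12$ nats. It may use more than $k$ groups, but their number is bounded independently of $m$. For fixed $\delta$, the bound is quasi-polynomial in $n$, $k$, and $\log(1/\varepsilon)$, and the running time is this bound times a polynomial. The main step is a deterministic polynomial-time construction of a list of Gaussian codebooks that competes with every Gaussian codebook at once. The bound on its size does not depend on how degenerate the data are. In the noiseless limit, we obtain quasi-polynomially many subspaces of dimension $(1+\delta)d$ that cover all but a small fraction of the data lying on any $d$-dimensional subspace. We also show that statistical query algorithms cannot do this at polynomial cost.

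**Index Terms**—Data segmentation, lossy coding, subspace clustering, approximation algorithms, robust subspace recovery, regular partitions.

## 1 Introduction

Mixed data, such as patches of an image or trajectories of several moving bodies, are often described well by a few linear models and poorly by any single one. Ma, Derksen, Hong, and Wright [1] turned this observation into a definition. They encode each group with a Gaussian codebook up to a prescribed distortion, add the cost of the labels, and call a segmentation optimal if the total length is shortest. This criterion has been applied to images [2] and motion [3], and it underlies the rate reduction objective in representation learning [4]. Cross-entropy clustering [5] uses a closely related objective.

The definition raises a computational question. Can a nearly shortest description actually be found? Must the data really be Gaussian for this to be possible? Does the task become harder as the groups become more degenerate? In [1], the coding length is reduced by greedy merging, with empirical support but no guarantee. Rigorous results on related problems follow three main approaches:

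- Assume a model for the data. Subspaces can be recovered when the points are suitably distributed within them [6], [7]. Separated mixtures of centered Gaussians can be clustered in time polynomial in the dimension, with a rapidly growing dependence on the inverse of the smallest mixing weight [8].
- Allow arbitrary data, but keep the models small. The bicriteria algorithms of [9] for fitting $d$-dimensional subspaces take time exponential in $d$. Coresets [10] reduce the number of points but leave the optimization over covariances to be done.
- Look for one dominant or generic structure. Hardt and Moitra [11] recover a $d$-dimensional subspace containing more than a fraction $d/n$ of the points, under a general position assumption. Tensor powers improve the threshold for smoothed data [12]. The closest worst-case result known to us is that of Gao, Shan, Srinivas, and Vijayaraghavan [13]. If an ellipsoid of condition number $\chi$ misses a fraction $\alpha$ of the points, they find one that misses a fraction $O(\alpha/\gamma)$ and is larger in volume by at most $(4\chi)^{O(\gamma n)}$. Their output is a single ellipsoid, and the target must contain most of the data.

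In a segmentation, every group may be a small minority, may have dimension proportional to $n$, and may be arbitrarily distributed. We know of no earlier $1+\delta$ approximation of the coding rate in this setting with cost subexponential in the dimension, even with additional groups allowed.

### 1.1 Contributions of This Paper

1. We approximate the optimal coding rate of arbitrary data to within a factor $1+\delta$ and an additive constant, using quasi-polynomially many groups (Theorem 1).
2. We prove a covering theorem for Gaussian codebooks whose size bound is independent of the number of points and of the distortion (Theorem 2). It gives a worst-case guarantee for subspace recovery at any inlier fraction (Corollary 3).
3. We show how to partition any set of unit vectors efficiently so that each bounded quadratic form is nearly constant on most of each part (Lemma 5).
4. We show that superpolynomial cost is necessary in the statistical query model (Proposition 8).

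Several ingredients come from elsewhere. The matrix in Lemma 4 is the transition matrix of the *pretty good measurement* of quantum information [14]. Boddu, Jain, and Lin [15] used that measurement to replace quantum messages by classical ones, and this suggested its use here. The commutator estimate in its analysis is a form of the inequality of Araki and Yamagami [16]. Lemma 5 combines the idea of weak regularity [17] with an entropy potential of the kind used to learn quantum states [18]. Our reweighting is in the spirit of Forster's transform [19] and of outlier removal [20]. The final assignment follows the greedy algorithm for minimum entropy set cover [21], and the lower bound adapts planted constraint satisfaction [22].

### 1.2 Organization of This Paper

Section 2 states the results and the main algorithm. Section 3 constructs regular partitions, and Section 4 uses them to prove the covering theorem. Section 5 derives the results on segmentation and subspaces and proves the lower bound. Groups with nonzero means are treated in Appendix A.

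## 2 Basic Ideas and Algorithm

Logarithms are natural, and data sets may contain repeated points. Running times count real arithmetic operations, with elementary functions and symmetric eigendecomposition as primitives. Throughout, $0<\delta\le1$ and $0<\alpha\le1/2$.

### 2.1 Coding Length and Codebooks

Given vectors $w_1,\dots,w_m\in\mathbb R^n$ and a distortion $\varepsilon$, let $X$ consist of the rescaled vectors $x_i=\sqrt n\,w_i/\varepsilon$. The coding rate of a group $S\subseteq X$ is

$$R(S)=\tfrac12\ln\det C(S),\qquad C(S)=I+\frac1{|S|}\sum_{x\in S}xx^T .$$

For a partition $\mathcal S$ of $X$, define

$$R^s(\mathcal S)=\sum_{S\in\mathcal S}\frac{|S|}{m}\Big(R(S)+\ln\frac m{|S|}\Big),\qquad L^s(\mathcal S)=mR^s(\mathcal S)+n\sum_{S\in\mathcal S}R(S). \tag{1}$$

Here $L^s$ is the coding length of [1, Eq. (7)], and $R^s$ is its asymptotic part, written $R^{s,\infty}$ there. Put

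$$\kappa=e+\max_{x\in X}\|x\|^2,\qquad \beta=\ln\kappa .$$

If all $\|w_i\|\le1$, then $\beta\le\ln(e+n/\varepsilon^2)$.

A *codebook* is a symmetric matrix $C\succeq I$. The cost of a point under it is

$$c_C(x)=\tfrac12\big(\ln\det C+\operatorname{tr}C^{-1}-n+x^TC^{-1}x\big).$$

This is the relative entropy of $\mathcal N(x,I)$ with respect to $\mathcal N(0,C)$. The inequality $\ln t\le t-1$, applied to eigenvalues, gives $c_C(x)\ge\frac12x^TC^{-1}x$ and

$$R(S)=\min_C\frac1{|S|}\sum_{x\in S}c_C(x), \tag{2}$$

with the minimum attained at $C(S)$.

### 2.2 Main Results

**Theorem 1 (Segmentation).** *Given $X$, $k$, and $\delta$, a randomized algorithm computes a partition $\hat{\mathcal S}$ with at most*

$$G_1=\exp\Big(\big(2\delta^{-1}\ln(2nk\beta)\big)^{O(1)}\Big)$$

*groups, in time $G_1\cdot\operatorname{poly}(m,n,\beta)$. With probability at least $0.9$,*

$$R^s(\hat{\mathcal S})\le(1+\delta)\min_{|\mathcal S|\le k}R^s(\mathcal S)+\ln(1/\delta)+12 .$$

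Every group has rate at most $n\beta/2$. Hence, once $m\ge G_1n^2\beta$, the running time is polynomial in $m$, and the full coding length satisfies

$$L^s(\hat{\mathcal S})\le(1+\delta)\min_{|\mathcal S|\le k}L^s(\mathcal S)+m\big(\ln(1/\delta)+13\big).$$

Theorem 1 rests on a statement about individual points.

**Theorem 2 (Covering).** *Given $X$, $\theta>0$, $\delta$, and $\alpha$, a deterministic algorithm computes a list $\mathcal L$ of at most*

$$G=\exp\Big(O\big(\delta^{-12}\ln^5(2n/(\alpha\delta))\big)\Big)$$

*codebooks such that, for every codebook $C_*$,*

$$\Big|\Big\{x\in X:\ c_{C_*}(x)\le\theta\ \text{ and }\ c_C(x)>(1+\delta)\theta\ \text{ for all }C\in\mathcal L\Big\}\Big|\le\alpha m. \tag{3}$$

*The running time is polynomial in $m$, $n$, $1/\delta$, $\ln(1/\alpha)$, and $\ln(2+\kappa/\theta)$.*

Since $G$ does not depend on $\varepsilon$, the theorem also applies to exactly degenerate data.

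**Corollary 3 (Subspaces).** *Given $m$ vectors in $\mathbb Z^n$ and $d\ge1$, one can compute in polynomial time at most $G$ subspaces of dimension at most $(1+\delta)d$, with $G$ of the form above. Every subspace of dimension at most $d$ contains at most $\alpha m$ data points outside their union.*

For example, suppose that the data lie on $k$ unknown subspaces of dimension $d$. Replacing $\alpha$ by $\alpha/k$, we cover all but $\alpha m$ points. No condition is placed on the angles between the subspaces or on the positions of the points within them.

### 2.3 Finding the Codebooks

Call the points with $c_{C_*}(x)\le\theta$ *inliers*. Suppose that a group has rate well above $\theta$. We will show that, after a suitable normalization, some bounded quadratic form is noticeably below its group average on every inlier. This form depends on $C_*$ and is unknown. We therefore split the group so that *every* bounded quadratic form is nearly constant on most of each part. Almost all inliers are then confined to parts whose total size has shrunk by a factor depending only on $\delta$. After $O(\delta^{-2}\ln(1/\alpha))$ rounds, few inliers can remain uncovered.

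The normalization uses weights $0<\omega_x\le1$ on the group $S$. Write

$$\Sigma=\frac1{|S|}\sum_{x\in S}\omega_xxx^T,\qquad R=\tfrac12\ln\det(I+\Sigma),\qquad A=\int_1^\infty(\Sigma+sI)^{-1}\frac{ds}{s}. \tag{4}$$

An eigenvalue $\lambda$ of $\Sigma$ gives the eigenvalue $\ln(1+\lambda)/\lambda$ of $A$, read as $1$ when $\lambda=0$. Thus $0\prec A\preceq I$ and $\operatorname{tr}(A\Sigma)=2R$. We call $\omega_xx^TAx$ the *share* of $x$, so the average share is $2R$. If $R>0$ and no share exceeds $16R/\delta$, we can define unit vectors

$$u_x=\Big(v_x,\sqrt{1-\|v_x\|^2}\Big)\in\mathbb R^{n+1},\qquad v_x=\sqrt{\frac{\delta\omega_x}{16R}}\;A^{1/2}x. \tag{5}$$

**Algorithm 1 (Covering by Balancing and Splitting).**

```
 1: input: X, θ, δ, α.
 2: γ := δ²/64;  T := ⌈(4/γ) ln(2/α)⌉;  L := ∅;  level 0 := {X}.
 3: for t = 0, ..., T−1 and each nonempty group S at level t do
 4:     ω_x := 1 for all x in S; keep Σ, R, A as in (4).
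 5:     while R > (1+δ)θ and some share exceeds 16R/δ do
 6:         halve the weight of one such point.
 7:     if R ≤ (1+δ)θ then
 8:         add C := I + Σ to L;
 9:         pass {x in S : c_C(x) > (1+3δ)θ} to level t+1.
10:     else
11:         apply Lemma 5 to the vectors (5), with η = γ/8 and α' = α/(6T);
12:         pass the regular parts to level t+1 and drop the remainder.
13: output: L.
```

We will prove (3) for this algorithm with $1+3\delta$ in place of $1+\delta$. Running it with $\delta/3$ then gives Theorem 2.

## 3 Regular Partitions of Unit Vectors

In this section, $u_1,\dots,u_m$ are unit vectors in $\mathbb R^r$ with $r\ge2$, and $0<\eta,\alpha'\le1/2$. A *test* is a symmetric matrix $Q$ with $0\preceq Q\preceq I$.

### 3.1 Finding Low Values of an Unknown Test

Set

$$K=\big\lceil432\,\eta^{-3}\ln^2(4/\alpha')\big\rceil,\qquad D=4(4r)^K .$$

The matrix $\Gamma_{ij}=\langle u_i,u_j\rangle^K$ is the Gram matrix of the vectors $\phi_i=u_i^{\otimes K}$. Define

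$$P_{ij}=\big((\Gamma^{1/2})_{ij}\big)^2 .$$

Row $i$ of $P$ sums to $\Gamma_{ii}=1$, so it is a probability distribution on the points. Call a row *spread* if all its entries are at most $D/m$. Computing $P$ requires only $m\times m$ matrices.

**Lemma 4.** *Let $Q$ be a test and put $f_i=u_i^TQu_i$. If $f_i\le t$ for at least $\alpha'm$ indices, then some spread row $i$ satisfies $\sum_jP_{ij}f_j\le t+\eta$.*

**Proof.** We may assume $0\le t\le1$. Put

$$s=\frac{3\ln(4/\alpha')}{2\eta K},\qquad g(a)=(1-sa)^K,\qquad g_i=g(f_i).$$

Then $Ks^2\le\eta/192$ and $s\le1/2$. For $a,b\in[0,1]$ with $b\ge a+\eta/3$,

$$g(b)/g(a)\le e^{-Ks\eta/3}=\sqrt{\alpha'/4}\le1/2. \tag{6}$$

First, we show that $\phi_i$ is nearly an eigenvector of $F=(I-sQ)^{\otimes K}$. We have $\phi_i^TF\phi_i=g_i$. Since $u_i^TQ^2u_i-f_i^2\le1/4\le(1-sf_i)^2$,

$$\|(I-sQ)u_i\|^2=(1-sf_i)^2+s^2(u_i^TQ^2u_i-f_i^2)\le(1-sf_i)^2(1+s^2).$$

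Consequently,

$$\|F\phi_i-g_i\phi_i\|^2\le\big((1+s^2)^K-1\big)g_i^2\le2Ks^2g_i^2. \tag{7}$$

Next, we transfer this estimate to $P$. Let $\Phi$ have columns $\phi_i$, and define

$$H=\begin{pmatrix}0&\Phi\\ \Phi^T&0\end{pmatrix},\qquad Y=\begin{pmatrix}F&0\\0&\operatorname{diag}(g_i)\end{pmatrix}.$$

In an eigenbasis of $H$, the commutators $[H,Y]$ and $[\,|H|,Y]$ have entries $(\lambda_a-\lambda_b)Y_{ab}$ and $(|\lambda_a|-|\lambda_b|)Y_{ab}$. The Frobenius norm of the second is therefore at most that of the first. The lower right block of $|H|$ is $\Gamma^{1/2}$. Keeping only this block and using (7), we obtain

$$\sum_{i,j}P_{ij}(g_i-g_j)^2\le\|[H,Y]\|_F^2=2\sum_i\|F\phi_i-g_i\phi_i\|^2\le\frac\eta{48}\sum_ig_i^2. \tag{8}$$

Now draw $i$ with probability proportional to $g_i^2$. Each of the following events has probability at most $1/4$.

- *The event $f_i>t+\eta/3$.* This follows from (6) and $\sum_jg_j^2\ge\alpha'm\,g(t)^2$.
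- *The event that row $i$ gives mass greater than $\eta/3$ to $\{j:f_j>f_i+\eta/3\}$.* For these $j$, (6) gives $(g_i-g_j)^2\ge g_i^2/4$. By (8), the expected mass is at most $\eta/12$, and Markov's inequality applies.
- *The event that row $i$ is not spread.* Let $\Pi$ be the orthogonal projector onto the range of $\Gamma$. Then $P_{ij}=\langle\Pi e_i,\Gamma^{1/2}e_j\rangle^2\le\Pi_{ii}$ and $\operatorname{tr}\Pi\le r^K$. Thus at most $r^Km/D$ rows are not spread. Each is drawn with probability at most $4^K/m$, because $2^{-K}\le g_j\le1$ for all $j$.

Some $i$ avoids all three events. As $0\le f_j\le1$, it satisfies $\sum_jP_{ij}f_j\le f_i+2\eta/3\le t+\eta$. □

### 3.2 Making All Tests Nearly Constant

A *density matrix* is a positive semidefinite matrix of trace one. Its logarithm is taken on its range. Call a set $S$ of unit vectors *regular with center $\sigma$*, where $\sigma$ is a density matrix, if for every test $Q$,

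$$\big|\{u\in S:|u^TQu-\operatorname{tr}(Q\sigma)|>2\eta\}\big|\le2\alpha'|S|.$$

We use the quantum Pinsker inequality [23, Ch. 5]: if the range of a density matrix $\sigma'$ lies in that of $\sigma$, then every test satisfies

$$\operatorname{tr}\sigma'(\ln\sigma'-\ln\sigma)\ge2\big(\operatorname{tr}Q(\sigma-\sigma')\big)^2. \tag{9}$$

**Lemma 5.** *In time polynomial in $m$, $r$, $1/\eta$, and $\ln(1/\alpha')$, the vectors can be partitioned into at most $N$ regular sets and a remainder of at most $\alpha'm$ points, where*

$$\ln N=O\big(\eta^{-5}\ln^2(2r)\ln^2(4/\alpha')\big).$$

**Proof.** We first extract one regular set. Maintain a nonempty set $S$, a density matrix $\sigma$, and a number $h$ such that every $u\in S$ lies in the range of $\sigma$ and satisfies

$$-u^T(\ln\sigma)u\le h. \tag{10}$$

Initially, $S$ consists of all available points, $\sigma=I/r$, and $h=\ln r$.

Compute $P$ for $S$, and put $\sigma_i=\sum_jP_{ij}u_ju_j^T$. Suppose that some spread row has $-\operatorname{tr}\sigma_i\ln\sigma_i\le h-2\eta^2$. Then replace $(S,\sigma,h)$ by $(S',\sigma_i,h-\eta^2)$, where

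$$S'=\{u_j\in S:\ P_{ij}>0,\ -u_j^T(\ln\sigma_i)u_j\le h-\eta^2\}.$$

This preserves the invariant. The numbers $-u_j^T(\ln\sigma_i)u_j$ are nonnegative and have mean at most $h-2\eta^2$ under row $i$. By Markov's inequality, that row gives $S'$ mass at least $\eta^2/\ln r$. Since the row is spread,

$$|S'|\ge\frac{\eta^2}{D\ln r}|S|.$$

The number $h$ stays nonnegative, so after at most $\eta^{-2}\ln r$ replacements no such row exists.

The final set is regular with center $\sigma$. Otherwise, after replacing $Q$ by $I-Q$ if necessary, at least $\alpha'|S|$ points would satisfy $u^TQu\le\operatorname{tr}(Q\sigma)-2\eta$. Lemma 4 would give a spread row with $\operatorname{tr}(Q\sigma_i)\le\operatorname{tr}(Q\sigma)-\eta$. Then (9) and (10) would imply

$$-\operatorname{tr}\sigma_i\ln\sigma_i\le-\operatorname{tr}\sigma_i\ln\sigma-2\eta^2\le h-2\eta^2,$$

allowing another replacement.

The extracted set contains at least a fraction $\zeta=(\eta^2/(D\ln r))^{\eta^{-2}\ln r}$ of the available points. Remove it and repeat until at most $\alpha'm$ points remain. This takes at most $N=\lceil\zeta^{-1}\ln(1/\alpha')\rceil$ extractions, which gives the stated bound. It also takes at most $m$ extractions, so the running time is polynomial. □

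## 4 Covering by Gaussian Codebooks

### 4.1 Balancing the Shares

**Lemma 6.** *In lines 5–6 of Algorithm 1, each weight is halved at most $\log_2(2+\kappa/\theta)$ times. At the end, at most $\delta|S|/4$ points have weight less than one.*

**Proof.** Since $A\preceq I$, a weight is halved only when $\omega_x\|x\|^2>16\theta$. This proves the first claim.

Lowering a weight decreases $\Sigma$ in the semidefinite order. By (4), it therefore decreases $R$ and increases $A$. Just after $\omega_x$ is halved, the share of $x$ exceeds $8R/\delta$, and lowering other weights preserves this inequality. At the end, it holds for every point of weight less than one. The average share is $2R$, so these points form a fraction at most $\delta/4$ of $S$. □

### 4.2 A Better Codebook Gives a Bounded Test

The bounds in the next lemma involve no condition number. This is why the list size is independent of the distortion.

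**Lemma 7.** *Let $\Sigma,R,A$ be as in (4). For every codebook $C_*$, there is a symmetric matrix $B$ with $-A\preceq B\preceq3A$ such that*

$$\operatorname{tr}(B\Sigma)-y^TBy\ge2R-2c_{C_*}(y)\qquad\text{for all }y\in\mathbb R^n .$$

**Proof.** Consider $\psi(t)=1+2\ln\frac{1+t}2$ for $t>0$. It satisfies

$$1+\ln t\le\psi(t)\le t,\qquad\psi(t)\ge-1 .$$

It is also operator monotone, because the logarithm is [24, Ch. V]. Put

$$C=I+\Sigma,\qquad M=C^{1/2}C_*^{-1}C^{1/2},\qquad B=C^{-1/2}\psi(M)C^{-1/2}.$$

Since $C_*\succeq I$, we have $M\preceq C$. Hence $-I\preceq\psi(M)\preceq\psi(C)\preceq I+2\ln C$, and so

$$-C^{-1}\preceq B\preceq C^{-1}(I+2\ln C).$$

Both $1/(1+\lambda)$ and $\ln(1+\lambda)/(1+\lambda)$ are at most $\ln(1+\lambda)/\lambda$. This gives $-A\preceq B\preceq3A$.

The inequality $\psi(t)\le t$ gives $B\preceq C_*^{-1}$. Together with $\psi(t)\ge1+\ln t$, this yields

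$$\begin{aligned}\operatorname{tr}(B\Sigma)-y^TBy&=\operatorname{tr}\psi(M)-\operatorname{tr}B-y^TBy\\&\ge n+\ln\det C-\ln\det C_*-\operatorname{tr}C_*^{-1}-y^TC_*^{-1}y .\end{aligned}$$

The right side equals $2R-2c_{C_*}(y)$. □

### 4.3 Proof of Theorem 2

Fix $C_*$, and recall that the inliers are the points with $c_{C_*}(x)\le\theta$. A point is *covered* if some listed codebook gives it cost at most $(1+3\delta)\theta$. The groups that $S$ passes to the next level are its *children*.

We claim that some children of any processed group $S$ can be marked so that:

1. the marked children contain at most $(1-\gamma/4)|S|$ points in total; and
2. all but $3\alpha'|S|$ inliers of $S$ are covered or belong to a marked child.

The marks depend on $C_*$ and are used only in the analysis.

*Case 1: $R\le(1+\delta)\theta$ after balancing.* For $C=I+\Sigma$, the nonnegative numbers $c_C(\sqrt{\omega_x}\,x)$ have average $R$. By Markov's inequality, at least a fraction $\delta/(1+\delta)\ge\delta/2$ of them are at most $(1+\delta)^2\theta\le(1+3\delta)\theta$. By Lemma 6, at least $\delta|S|/4$ of these points have weight one, and so they are not passed on. Mark the only child. Both claims hold.

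*Case 2: $R>(1+\delta)\theta$ after balancing.* All shares are at most $16R/\delta$, so the vectors (5) are defined. With $B$ from Lemma 7, the matrix

$$Q=\frac14\left(I+\begin{pmatrix}A^{-1/2}BA^{-1/2}&0\\0&0\end{pmatrix}\right)$$

is a test. Its values and their average over $S$ are

$$f(x)=u_x^TQu_x=\frac14+\frac{\delta}{64R}\,\omega_xx^TBx,\qquad\bar f=\frac14+\frac\delta{64R}\operatorname{tr}(B\Sigma).$$

An inlier satisfies $c_{C_*}(\sqrt{\omega_x}\,x)\le\theta$, since $\omega_x\le1$. Lemma 7 therefore gives

$$\bar f-f(x)\ge\frac\delta{32}\Big(1-\frac\theta R\Big)\ge\frac{\delta^2}{64}=\gamma .$$

Mark a child if its center $\sigma$ satisfies $\operatorname{tr}(Q\sigma)\le\bar f-\gamma+2\eta$. An inlier in an unmarked child has $|f(x)-\operatorname{tr}(Q\sigma)|>2\eta$. By regularity, at most $2\alpha'|S|$ points in all children deviate this much. The dropped remainder has at most $\alpha'|S|$ points. This proves claim 2.

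Apart from these deviating points, every point of a marked child has $f(x)\le\bar f-\gamma+4\eta=\bar f-\gamma/2$. Since $0\le f\le1$, at most a fraction $1-\gamma/2$ of $S$ can satisfy this inequality. As $\alpha'\le\gamma/8$, claim 1 follows.

Now follow only chains of marked children from $X$. The groups at each level are disjoint, so at most $3\alpha'm$ uncovered inliers leave these chains per level. At level $T$, the chains contain at most $(1-\gamma/4)^Tm$ points. The number of uncovered inliers is therefore at most

$$3\alpha'Tm+(1-\gamma/4)^Tm\le\alpha m .$$

The algorithm never uses $C_*$, so this holds for all $C_*$ simultaneously.

Each processed group contributes at most one codebook and has at most $N$ children. Hence $|\mathcal L|\le TN^T$. Substituting $\eta=\delta^2/512$, $T=O(\delta^{-2}\ln(2/\alpha))$, and $\alpha'=\alpha/(6T)$ in Lemma 5 gives the bound $G$. Each level has at most $m$ nonempty groups, so Lemmas 5 and 6 also give the running time. □

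## 5 Segmentation and Subspace Recovery

### 5.1 Proof of Theorem 1

Assigning each point to its best listed codebook could cost $\ln G$ nats per label. This is negligible for points of high cost. For points of low cost, we add codebooks estimated from small samples. We prove the theorem with factor $1+4\delta$ and rescale $\delta$ at the end.

*Building the list.* Put $\alpha=1/(2kn\beta)$. Take the powers of $1+\delta/3$ from $1$ to the first one exceeding $n\beta$, and let $\ell$ be their number. Apply Theorem 2 at each of these thresholds, with parameters $\delta/3$ and $\alpha/\ell$. Let $\mathcal L_0$ be the union of the lists together with $\kappa I$, under which every point costs at most $n\beta$. For every $C_*$, all but $\alpha m$ points satisfy

$$\min_{C\in\mathcal L_0}c_C(x)\le(1+\delta)\big(c_{C_*}(x)+1\big). \tag{11}$$

Set $\Lambda=\delta^{-1}\ln(3|\mathcal L_0|)$ and $s=\lceil32\Lambda^2\rceil$. Draw $\lceil2\alpha^{-s}\ln(10k)\rceil$ independent $s$-tuples $(y_1,\dots,y_s)$ of uniformly random data points. For each tuple, add $I+s^{-1}\sum_iy_iy_i^T$ to the list. The resulting list $\mathcal L_1$ has size at most $G_1$.

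*A good assignment exists.* Let $S_1,S_2,\dots$ be an optimal partition with at most $k$ groups. Write its rate as $\bar R+H_0$, where $\bar R=\sum_j|S_j|R(S_j)/m$ and $H_0$ is the entropy of its labels. Choose $U_j\subseteq S_j$ to minimize

$$|U_j|R(U_j)+\Lambda|S_j\setminus U_j|,$$

with $R(\emptyset)=0$. Comparison with $U_j=S_j$ gives

$$\Lambda\sum_j|S_j\setminus U_j|\le m\bar R. \tag{12}$$

Every $x\in U_j$ has $c_{C(U_j)}(x)\le\Lambda$. Otherwise, by (2), removing $x$ would lower the minimized quantity.

Suppose that $|U_j|\ge\alpha m$, and put $C=C(U_j)$. Condition on a tuple lying in $U_j$, let $\hat C$ be its codebook, and put $\Delta=C^{-1/2}(\hat C-C)C^{-1/2}$. Since $x^TC^{-1}x\le2\Lambda$ on $U_j$,

$$\mathbb E\|\Delta\|_F^2\le4\Lambda^2/s\le1/8 .$$

Thus $\|\Delta\|_F\le1/2$ with conditional probability at least $1/2$. In that event, writing $\lambda_i$ for the eigenvalues of $\Delta$, the average cost of $\hat C$ on $U_j$ exceeds $R(U_j)$ by

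$$\frac12\sum_i\Big(\ln(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big)\le\|\Delta\|_F^2\le\frac14 .$$

Each tuple succeeds for $U_j$ with probability at least $\alpha^s/2$. With probability at least $0.9$, every such $U_j$ therefore has a successful tuple. Assume that this happens.

Assign each such $U_j$ to the codebook of one successful tuple, and assign the smaller sets $U_j$ to $\kappa I$. Assign each remaining point to its best codebook in $\mathcal L_0$. For a uniformly random point, let $Z$ be its assigned codebook and $c$ its cost.

Apply (2) on $U_j$ and (11) on $S_j\setminus U_j$, comparing in both cases with $C(S_j)$. There are at most $2k\alpha m$ exceptional points, each of cost at most $n\beta$. Hence

$$\mathbb Ec\le(1+\delta)\bar R+3 .$$

To specify $Z$, it suffices to give $j$, say whether the point lies in $U_j$, and otherwise give an index in $\mathcal L_0$. By (12), its entropy satisfies

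$$H(Z)\le H_0+1+\delta\bar R .$$

*Finding an assignment.* Repeatedly choose $C\in\mathcal L_1$ and a nonempty set $V$ of unassigned points to minimize

$$\max_{x\in V}c_C(x)+\ln(m/|V|).$$

This can be done by sorting the costs under each codebook. Assign $V$ to $C$, and charge each point of $V$ the displayed amount. At the end, merge sets assigned to the same codebook. This gives a partition $\hat{\mathcal S}$ with at most $G_1$ groups. Merging does not increase the label entropy, so by (2), $R^s(\hat{\mathcal S})$ is at most the average charge.

Consider a class of $b$ points with a common value of $(Z,\lfloor c\rfloor)$. Whenever $i$ of them are unassigned, they form a candidate set with charge at most $\lfloor c\rfloor+1+\ln(m/i)$. Their total charge is therefore at most

$$b(\lfloor c\rfloor+1)+\sum_{i=1}^b\ln(m/i)\le b\big(\lfloor c\rfloor+2+\ln(m/b)\big).$$

Comparison with the geometric distribution of ratio $e^{-\delta}$ gives $H(\lfloor c\rfloor)\le\delta\,\mathbb Ec+\ln(2/\delta)$. Summing over the classes,

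$$R^s(\hat{\mathcal S})\le\mathbb Ec+2+H(Z)+H(\lfloor c\rfloor)\le(1+4\delta)\bar R+H_0+9+\ln(2/\delta).$$

Replacing $\delta$ by $\delta/4$ completes the proof. □

### 5.2 Proof of Corollary 3

Let the integer vectors $w_i$ have norm at most $\rho$, where $\rho\ge1$. Put

$$M=4\delta^{-1}\ln(3\rho m),\qquad x_i=e^Mw_i,\qquad\theta=d\big(M+\ln(3\rho)\big),$$

and apply Theorem 2. For each listed codebook, output the span of the set $S$ of points whose cost under it is at most $(1+\delta)\theta$.

Let $\Pi$ be the orthogonal projector onto any subspace of dimension at most $d$. The codebook $I+e^{2M}\rho^2\Pi$ gives cost at most $\theta$ to every data point in that subspace. Thus (3) gives the covering property.

Suppose that one of the sets $S$ has rank $r\ge1$. The product of the nonzero eigenvalues of $\sum_{x_i\in S}w_iw_i^T$ is a positive integer. Hence

$$r\big(M-\tfrac12\ln m\big)\le R(S)\le(1+\delta)\theta .$$

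It follows that $r\le(1+2\delta)d$. Replace $\delta$ by $\delta/2$. □

### 5.3 Sources and a Lower Bound

Theorem 2 and Corollary 3 extend from data sets to distributions. Their exceptional sets are intersections of at most $G+1$ sets defined by quadratic inequalities. Such intersections have VC dimension $O(n^2G\ln(2G))$ [25]. By uniform convergence [26], $\operatorname{poly}(G,n,1/\alpha)$ independent samples suffice, with probability at least $0.9$, for every exceptional set to have true mass at most $2\alpha$.

The resulting cost is quasi-polynomial. To see that it cannot easily be made polynomial, consider *statistical query* algorithms [27]. Such an algorithm sees a source only through expectations of functions with values in $[-1,1]$, each returned with an adversarial error bounded by a given tolerance.

**Proposition 8.** *Let $L\ge2$ be a power of two, let $1\le q\le L$ and $p>256$ be integers, and put $n=2pL$. Consider an algorithm that makes at most $p^{q/2}$ queries of tolerance $p^{-q/4}$ and outputs at most $(10/9)^L/8$ subspaces of dimension at most $0.9n$. There is a source supported on at most $L^q$ subspaces of dimension $n/2$, and a valid oracle for it, such that the output covers half of the mass with probability at most $2/p$.*

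**Proof.** Index the coordinates by $(l,i,b)\in[L]\times[p]\times\{\pm1\}$. A sample has the form $\sum_la_le_{l,i_l,b_l}$, where the $a_l\in\{1,\dots,2^L\}$ and $i_l\in[p]$ are independent and uniform. Under a reference source $\mu_0$, the signs $b_l$ are also independent and uniform.

For $\xi\in\{\pm1\}^{L\times p}$, define $\mu_\xi$ by $b_l=z_l\xi_{l,i_l}$. Here $z$ is an independent vector of $q$-wise independent uniform signs with at most $L^q$ outcomes. Such a vector is obtained by taking one bit of each value of a random polynomial of degree less than $q$ over $\mathbb F_L$. Given $z$, the sample lies in a coordinate subspace of dimension $n/2$.

The density of $\mu_\xi$ relative to $\mu_0$ is

$$1+\sum_{U\subseteq[L],\,|U|>q}\Big(\mathbb E\prod_{l\in U}z_l\Big)\prod_{l\in U}b_l\xi_{l,i_l}.$$

Let $\xi$ be uniform and let $\varphi$ be a query. Orthogonality of the monomials in $\xi$, followed by Jensen's inequality and Parseval's identity in $b$, gives

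$$\mathbb E_\xi(\mathbb E_{\mu_\xi}\varphi-\mathbb E_{\mu_0}\varphi)^2\le\sum_{|U|>q}p^{-|U|}\,\mathbb E\Big(\mathbb E_{\mu_0}\Big[\varphi\prod_{l\in U}b_l\,\Big|\,(i_l)_{l\in U}\Big]\Big)^2\le p^{-q-1}.$$

Thus $\mathbb E_{\mu_0}\varphi$ is a valid answer for all but a fraction $p^{-q/2-1}$ of the values of $\xi$. Let the oracle give this answer whenever it is valid.

Fix the random choices of the algorithm and run it with the answers from $\mu_0$. Treat the indicator of the union of its output subspaces as one further query. For all but a fraction $2/p$ of the values of $\xi$, all these answers are valid.

A subspace of dimension at most $0.9n$ contains at most $0.9n$ coordinate vectors. By the arithmetic-geometric mean inequality, it contains all $L$ coordinate vectors of a sample from $\mu_0$ with probability at most $0.9^L$. If it misses one of them, it contains the sample with conditional probability at most $2^{-L}$. The output union therefore has $\mu_0$-mass at most $1/4$. When all answers are valid, its $\mu_\xi$-mass is at most $1/4+p^{-q/4}<1/2$. Averaging over the random choices and over $\xi$ proves the claim. □

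Take $L$ of order $\ln^c n$, for any constant $c\ge2$, and $q=\lfloor\ln n/\ln L\rfloor$. The sources then lie on at most $n$ subspaces. Yet the number of queries or the inverse tolerance must be $n^{\Omega(\ln n/\ln\ln n)}$, even when $\exp(\Omega(\ln^cn))$ output subspaces are allowed.

## 6 Conclusions and Discussions

The coding rate of the best segmentation into $k$ groups can be approached on arbitrary data in quasi-polynomial time. No separation or distributional assumption is needed, and the method remains effective when the distortion is exponentially small.

The result has three limitations. First, the output may have many more than $k$ groups, so it need not reproduce a planted labeling. The hardness results for a single subspace or ellipsoid [11], [13] suggest that some relaxation is needed, but Proposition 8 does not determine how many groups are necessary. Second, the guarantee for the full length $L^s$ requires enough points to pay for the additional codebooks. Third, the exponents are far too large for practical use.

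It remains open whether polynomially many groups can be obtained in quasi-polynomial time, and how well $L^s$ can be approximated when $m$ is a small polynomial in $n$.

## Appendix A: Groups with Nonzero Means

For a group $S$ with mean $\mu$ and covariance $\operatorname{Cov}(S)$, the corresponding rate is $R_{\rm aff}(S)=\frac12\ln\det(I+\operatorname{Cov}(S))$. Replace each point $x$ by $\tilde x=(\sqrt\kappa,x)$. A Schur complement gives

$$R(\tilde S)=\tfrac12\ln(1+\kappa)+\tfrac12\ln\det\Big(I+\operatorname{Cov}(S)+\frac{\mu\mu^T}{1+\kappa}\Big).$$

Since $\|\mu\|^2\le\kappa$, the last term lies between $R_{\rm aff}(S)$ and $R_{\rm aff}(S)+\frac12\ln2$. Define $R^s_{\rm aff}$ as in (1), using $R_{\rm aff}$. Theorem 1, applied to the points $\tilde x$, yields

$$R^s_{\rm aff}(\hat{\mathcal S})\le(1+\delta)\min_{|\mathcal S|\le k}R^s_{\rm aff}(\mathcal S)+\delta\beta+\ln(1/\delta)+13 .$$
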